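# Saddle Search Beats Brouwer in Every Fixed Dimension Above Two

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of queries needed to find an $\varepsilon$-stationary point whose existence is forced by topology rather than by descent. Fix $d\ge2$, let $f$ have $L$-Lipschitz gradient on a cube of constant side, and put $N=L/\varepsilon$. Suppose that $\nabla f$ has nonzero Brouwer degree and norm greater than $\varepsilon$ on a boundary collar of constant width. We find an $\varepsilon$-stationary point with

$$\widetilde O\big(N^{d/2}\big)$$

queries, either deterministically from function values or by a Las Vegas algorithm from gradients alone. Every randomized algorithm needs $\Omega(N^{d/2-1/(d+1)})$ queries, even with both oracles. The exponent is therefore determined to within $1/(d+1)$. General Lipschitz vector fields under the same promise require $\Omega(N^{d-1})$ queries.

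The bound $\widetilde O(N^{d/2})$ also holds, with no collar or degree promise, for first-order equilibria of every smooth nonconvex–nonconcave min–max problem on the cube. It is achieved deterministically with values and gradients, or randomly with gradients alone. Min–max optimization is thus polynomially easier than Brouwer's problem in every fixed dimension $d\ge3$. For min–max, we show that the exponent is within $1/2$ of optimal among algorithms with polylogarithmically many rounds. The main device is a gradient-flow trap defined by relative homology.

## 1 Introduction

Is a saddle point as hard to find as an arbitrary fixed point? Consider $\min_x\max_y f(x,y)$ on a cube of total dimension $d$, where $\nabla f$ is $L$-Lipschitz and no convexity or concavity is assumed. A first-order equilibrium exists by Brouwer's theorem. With

$$N:=L/\varepsilon, \tag{1.1}$$

a fixed-point algorithm finds an $\varepsilon$-approximate equilibrium in $O(N^{d-1})$ queries. For general Lipschitz maps this exponent is optimal (Hirsch et al., 1989; Chen and Deng, 2008), even with randomization (Chen and Teng, 2007). Such an algorithm never uses the fact that its vector field comes from one scalar function.

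For minimization that fact is valuable. Gradient-flow trapping confines a low point behind a higher boundary and then shrinks the enclosure (Bubeck and Mikulincer, 2020; Hollender and Zampetakis, 2025). Li (2026) showed that randomized line integrals can supply the required heights in the plane when only gradients are available. But these traps certify that a descending trajectory cannot escape, and near a saddle almost every trajectory does escape.

We replace the enclosure by a certificate that works for critical points of any index. The guiding principle is this:

> *a critical point forced by topology can be located from approximate heights alone.*

Heights are cheaper to resolve than gradients. On a grid of spacing $\sigma$, interpolation recovers the gradient to within $O(L\sigma)$ and the function to within $O(L\sigma^2)$. A region of unit width with slope greater than $\varepsilon$ produces height differences of order $\varepsilon$. The natural scale is therefore

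$$L\sigma^2\asymp\varepsilon,\qquad \sigma^{-d}\asymp N^{d/2}. \tag{1.2}$$

At this spacing the interpolated gradient has error far above $\varepsilon$ and may have many false zeros. Persistent homology nevertheless identifies a smaller box that contains a true approximate zero.

Our main result makes (1.2) rigorous. If $\nabla f$ has nonzero degree and norm greater than $\varepsilon$ on a collar, the randomized query complexity $Q_d(N)$ of finding an $\varepsilon$-stationary point satisfies

$$\Omega\big(N^{\frac d2-\frac1{d+1}}\big)\ \le\ Q_d(N)\ \le\ \widetilde O\big(N^{\frac d2}\big). \tag{1.3}$$

This holds for values, for gradients, and for both together (Theorems 5.1 and 6.3). The upper bound extends to smooth min–max problems on the cube, given gradient access (Theorem 5.2). In dimension three the min–max exponent falls from $2$ to at most $3/2$. In large dimension the upper exponent is asymptotically halved.

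The algorithm rests on three facts. Nonzero degree creates a homological trap. Any trap contains a smaller one, obtained by cutting in height and in space. Finally, a trap can be recognized from a uniform approximation of $f$. The lower bound fills the cube with parallel valleys and alters one of them on a set of very small volume.

**Relation to min–max complexity.** When the dimension is part of the input, first-order min–max equilibria are PPAD-hard under coupled constraints (Daskalakis et al., 2021) and on the cube (Bernasconi and Castiglioni, 2026). They also require exponentially many queries (Bernasconi et al., 2026). In the plane, Kalavasis et al. (2026) prove a deterministic $\Omega(\varepsilon^{-1/2})$ bound. For general smooth min–max problems in fixed dimension $d\ge3$, we know of no earlier upper exponent below $d-1$.

**Relation to low-dimensional stationarity.** Minimization on the cube has query exponent below two in every fixed dimension (Vavasis, 1993; Bubeck and Mikulincer, 2020). Ou et al. (2027) determine most of these exponents. We take stratified integration from Li (2026). Zhou et al. (2026) also reconstruct values from gradients, including on higher-dimensional cuts, and Section 3 is a variant of these methods. The hidden path in Theorem 6.4 follows the approach to few-round lower bounds of Brânzei and Li (2022) and Zhou et al. (2025).

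**Relation to Morse theory.** The topological tools are classical: critical groups and their relation to degree (Milnor, 1963; Chang, 1993), and the stability of persistence (Cohen-Steiner et al., 2007). What is added here is a quantitative certificate that can be subdivided and verified with few queries.

**Scope.** The dimension is fixed. Constants and the powers of $\log N$ hidden by $\widetilde O$ depend on it, and only queries are counted. For $d=2$ our upper bound does not improve on Brouwer's. The lower bound in (1.3) concerns the degree problem. Our lower bound for min–max restricts the number of rounds.

**Organization.** Section 2 gives the model and constructs the first trap. Section 3 reconstructs heights, and Section 4 subdivides traps. Section 5 contains the algorithms, Section 6 the lower bounds, and Section 7 the remaining questions.

## 2 The oracle model and the homological trap

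Norms are Euclidean, $d\ge2$ is fixed, and $L$ and $\varepsilon$ are known, with $N\ge2$. Dividing $f$ by $L$, we take $L=1$ and $\varepsilon=1/N$ in all upper bounds. A value query returns $f(x)$, and a gradient query returns $\nabla f(x)$. A *round* is a batch of queries chosen together.

**Assumption 2.1 (Degree problem).** Let $\Omega=[-2,2]^d$ and $K=(-1,1)^d$.

- **(A1)** *Smoothness.* The function $f:\Omega\to\mathbb R$ has $L$-Lipschitz gradient.
- **(A2)** *Collar.* $\|\nabla f\|>\varepsilon$ on $\Omega\setminus K$.
- **(A3)** *Degree.* The Brouwer degree of $\nabla f$ on $\Omega$, with respect to $0$, is nonzero.

The task is to return a point with $\|\nabla f\|\le\varepsilon$.

### 2.1 Classes that cannot be pushed down

A *box* is a product of bounded open intervals. The box $B^{+m}$ is obtained by extending each interval of $B$ by $m$ at both ends. For a continuous function $g$, an open set $U$, and $s\le t$, write

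$$H_g(U;s,t)=H_*\big(U\cap\{g<t\},\ U\cap\{g<s\};\ \mathbb F_2\big).$$

This is singular homology in all degrees. Unlabelled maps between these groups are induced by inclusion.

**Definition 2.2 (Homological trap).** Let $a,m>0$ and $b\ge0$. A box $B$ is an *$(a,b,m)$-trap* for $g$ if, for some $s$, the map

$$H_g(B;s,s+a)\longrightarrow H_g(B^{+m};s+b,s+a+b) \tag{2.1}$$

is nonzero. We call $B^{+m}$ the *hull* of the trap.

In degree zero, the class is a low point that cannot be joined within the hull to much lower ground without climbing. In degree one, a typical class is a path across a mountain pass. Adding a constant to $g$ does not affect the definition.

**Lemma 2.3 (A trap contains a small gradient).** *If $B$ is an $(a,b,m)$-trap for a function $f$ with Lipschitz gradient, some point of its hull satisfies $\|\nabla f\|\le a/m$.*

*Proof.* Otherwise the field $-\nabla f/\|\nabla f\|^2$ is locally Lipschitz on the hull and has norm less than $m/a$. Its trajectories from $B$ stay in the hull for time $a$, and $f$ decreases along them at unit rate. The flow is a homotopy of maps of pairs. It starts at the inclusion in (2.1) and ends at a map with image in $\{f<s\}$. Hence (2.1) is zero for every $s$. $\square$

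**Lemma 2.4 (Stability).** *Suppose $f-g$ is within $\eta\le b/2$ of a constant on $B^{+m}$. If $B$ is an $(a,b,m)$-trap for $f$, it is an $(a,b-2\eta,m)$-trap for $g$.*

*Proof.* Take the constant to be zero. The nonzero map (2.1) for $f$ factors through

$$H_g(B;s+\eta,s+a+\eta)\longrightarrow H_g(B^{+m};s+b-\eta,s+a+b-\eta).\qquad\square$$

### 2.2 Degree creates the first trap

**Lemma 2.5 (Initialization).** *Under Assumption 2.1, for every $0<h\le\varepsilon/40$, the box $B_0=(-5/4,5/4)^d$ is a $(2h,h/2,1/4)$-trap for $f$.*

*Proof.* Mollify $f$ and add a small generic linear function. This gives a smooth Morse function $g$ near $\Omega'=[-15/8,15/8]^d$ with $|g-f|\le h/4$ and $\|\nabla g-\nabla f\|\le\varepsilon/2$. Thus $\|\nabla g\|>\varepsilon/2$ on $\Omega'\setminus K$. The critical points of $g$ in $\Omega'$ are finite in number and lie in $K$. Invariance of degree gives

$$\sum_{\nabla g(p)=0}(-1)^{\operatorname{ind}p}\ne0. \tag{2.2}$$

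Add a constant so that every multiple of $h$ is a regular value. By Lemma 2.4, it suffices to show that $B_0$ is a $(2h,h,1/4)$-trap for $g$.

**Local Morse groups.** Let $I$ be an open interval of length at most $5h$. Call an open set $U\subset g^{-1}(I)\cap(-7/4,7/4)^d$ *saturated over $I$* if it is a union of maximal gradient trajectories in $g^{-1}(I)$ and contains every critical point with value in $I$.

An arc of such a trajectory outside $K$ has length less than $10h/\varepsilon\le1/4$. Consequently, for an open cube $D$ with $K\subset D\subset B_0^{+1/4}$, the trajectories meeting $D$ form a saturated set $D_I$, and

$$D\cap g^{-1}(I)\subset D_I\subset D^{+1/4}. \tag{2.3}$$

The deformations of Morse theory move points along trajectories or within small neighborhoods of critical points, so they apply inside a saturated set. Let $s<t$ be regular values in $I$. If at most one critical value lies between them, $H_g(U;s,t)$ is the direct sum of the critical groups at that value, naturally in $U$. Each critical point contributes one copy of $\mathbb F_2$, in the degree given by its index (Milnor, 1963, §3; Chang, 1993, Chapter I). Exact sequences of triples and the five lemma then give two facts for all regular $s<t$ in $I$:

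- $H_g(U;s,t)$ is finite-dimensional, with Euler characteristic $\sum_{s<g(p)<t}(-1)^{\operatorname{ind}p}$.
- An inclusion of saturated sets induces an isomorphism of these groups.

By excision, shrinking $I$ around $[s,t]$ also leaves the group unchanged. Any two choices of $(I,U)$ can be compared through their intersection. Hence, for multiples $s<t$ of $h$ with $t-s\le3h$, we obtain a group $E(s,t)$ independent of the choices. The identifications commute with the exact sequences of triples.

**A surviving class.** Put $E_j=E(jh,(j+1)h)$. The connecting maps $\partial_j:E_j\to E_{j-1}$ lower degree by one and satisfy $\partial_j\partial_{j+1}=0$. If this sequence were exact, then

$$\chi(E_j)=\chi(\operatorname{im}\partial_{j+1})-\chi(\operatorname{im}\partial_j).$$

Only finitely many $E_j$ are nonzero, so the sum over $j$ would vanish, contrary to (2.2).

Choose $\alpha\in\ker\partial_j\setminus\operatorname{im}\partial_{j+1}$, and let $s=(j-1)h$. Since $\partial_j\alpha=0$, the class $\alpha$ lifts to $E(s,s+2h)$. Since $\alpha\notin\operatorname{im}\partial_{j+1}$, its image in $E(s+h,s+3h)$ is nonzero. With $I=(s-h,s+4h)$, the map

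$$H_g(K_I;s,s+2h)\longrightarrow H_g\big((B_0^{+1/4})_I;s+h,s+3h\big)$$

is therefore nonzero. By (2.3) and excision, it factors through

$$H_g(B_0;s,s+2h)\longrightarrow H_g(B_0^{+1/4};s+h,s+3h).\qquad\square$$

The Morse function appears only in this proof. Initialization costs no queries.

## 3 One tree estimates every height

An *$\eta$-model* of $f$ on a box is a continuous piecewise-linear function $g$ such that $f-g$ is within $\eta$ of a constant. Lemma 2.4 shows that a model is enough to recognize traps.

**Lemma 3.1 (Reconstruction).** *Let $f$ have $1$-Lipschitz gradient on the closure of a box with sides at most $r$, and let $\Lambda=r^2/\eta\ge2$. Each of the following produces an $\eta$-model in one round:*

1. *$O(\Lambda^{d/2})$ deterministic value queries;*
2. *$O(\Lambda^{(d+1)/2})$ deterministic gradient queries;*
3. *$O(\Lambda^{d/2}\log^{1/3}(\Lambda/\rho))$ random gradient queries, with failure probability at most $\rho\in(0,1)$.*

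*Errors of $\eta/4$ in the values, or of $\eta/(8dr)$ in the gradients, are allowed.*

*Proof.* Let $p$ be the least integer with $dr^24^{-p}\le\eta$, so that $2^p\asymp\sqrt\Lambda$. Divide each side into $2^p$ equal parts and triangulate the grid. On a simplex, linear interpolation has error at most half the squared diameter, hence at most $\eta/2$. It remains to estimate the vertex values up to a common constant. We do this to within $\eta/4$ and reserve the last $\eta/4$ for oracle errors. Part 1 is immediate.

For part 2, reach each vertex from a fixed corner along at most $d$ grid lines. There are $O(2^{p(d-1)})$ lines. On each, use the midpoint rule with $k$ nodes, where $k\ge d\Lambda$ is a multiple of $2^p$ and $k=O(\Lambda)$. Every partial integral between vertices then has error at most $r^2/(4k)\le\eta/(4d)$.

For part 3, we use the stratified estimator of Li (2026, Lemma 3.1). Split a segment of length $\ell$ into $k$ equal pieces and sample the tangential derivative uniformly in each. The errors of the pieces are independent, centered, and bounded by $\ell^2/(2k^2)$. By Hoeffding's inequality, the total error exceeds $\zeta$ with probability at most

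$$2\exp(-2\zeta^2k^3/\ell^4). \tag{3.1}$$

Let the level-$j$ grid have $2^j$ parts per side. Join each of its vertices to a nearest vertex of level $j-1$, and join the level-zero vertices to one corner. There are $O(2^{dj})$ segments at level $j$, each with $\ell^2\le\eta4^{p-j}$. Give them tolerance $\zeta_j=\eta2^{-(p-j)/2}/16$. These tolerances sum to less than $\eta/4$.

By (3.1) and a union bound, $O(2^{5(p-j)/3}\log^{1/3}(\Lambda/\rho))$ samples per segment suffice. Since $d>5/3$,

$$\sum_{j=0}^p2^{dj}2^{5(p-j)/3}=O(2^{dp}).$$

Every integration path in parts 2 and 3 has length at most $2dr$, which gives the stated tolerance for gradient errors. $\square$

## 4 A trap survives cuts in height and in space

In this section the function is fixed and only needs to be continuous. We omit it from the notation.

**Lemma 4.1 (Cutting in height).** *If $B$ is an $(a,b,m)$-trap and $k\ge1$ is an integer, one of the boxes $B^{+jm/k}$, $0\le j<k$, is an $(a/k,b/k,m/k)$-trap.*

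*Proof.* Suppose none is, and fix $s$. Set

$$B_j=B^{+jm/k},\qquad s_j=s+jb/k,\qquad t_j=s_j+(k-j)a/k.$$

Each group $G_j=H(B_j;s_j,t_j)$ maps to the target of (2.1). We show that the image of $G_j$ there is contained in the image of $G_{j+1}$.

Take $\alpha\in G_j$, and let $\alpha'$ be its image in $H(B_{j+1};s_{j+1},t_j+b/k)$. Since $t_{j+1}=t_j-a/k+b/k$, our supposition says that

$$H(B_j;t_j-a/k,t_j)\longrightarrow H(B_{j+1};t_{j+1},t_j+b/k)$$

is zero. Thus $\alpha'$ vanishes in the group on the right. The exact sequence for the levels $s_{j+1}\le t_{j+1}\le t_j+b/k$ shows that $\alpha'$ comes from $G_{j+1}$.

Now $G_0$ is the source of (2.1) and $G_k=0$. So (2.1) vanishes for every $s$, a contradiction. $\square$

**Lemma 4.2 (Cutting in space).** *Let $B$ be an $(a,b,m)$-trap and let $i$ be a coordinate. There is an $(a,b/2,m/2)$-trap whose hull lies in $B^{+m}$ and has $i$-th side at most $5m$.*

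*Proof.* Cover $B$ by the nonempty slabs

$$S_j=B\cap\{2jm-m/2<x_i<2(j+1)m+m/2\},\qquad j\in\mathbb Z.$$

Slabs of equal parity remain disjoint after enlargement by $m/2$. The candidates are the nonempty overlaps $O_j=S_j\cap S_{j+1}$ and the enlarged slabs $S_j^{+m/2}$. Their hulls have the required position and size. Suppose no candidate is an $(a,b/2,m/2)$-trap.

Let $U$ and $V$ be the unions of the even and odd slabs. Let $U'$ and $V'$ be the corresponding unions of enlarged slabs. Take $\alpha\in H(B;s,s+a)$, with image

$$\alpha'\in H(U'\cup V';s+b/2,s+a+b/2).$$

All sets involved are open, so the relative Mayer–Vietoris sequences apply. The boundary of $\alpha$ lies in

$$H(U\cap V;s,s+a)=\bigoplus_jH(O_j;s,s+a).$$

After the levels rise by $b/2$, each summand dies in $O_j^{+m/2}\subset U'\cap V'$. By naturality, $\alpha'$ has zero boundary. It therefore comes from

$$\bigoplus_jH(S_j^{+m/2};s+b/2,s+a+b/2).$$

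After a further rise of $b/2$, each of these summands dies in $S_j^{+m}\subset B^{+m}$. Thus (2.1) kills $\alpha$, a contradiction. $\square$

Apply Lemma 4.1 once and then Lemma 4.2 in each coordinate. The hulls are nested, so later cuts preserve the side bounds already obtained. This proves the refinement step.

**Corollary 4.3 (Refinement).** *For every integer $k\ge1$, the hull of an $(a,b,m)$-trap $B$ contains the hull of an*

$$\Big(\frac ak,\ \frac b{2^dk},\ \frac m{2^dk}\Big)\text{-trap}.$$

*The new trap belongs to a finite list of boxes determined by $B$, $m$ and $k$. Every listed box has a hull inside $B^{+m}$ with all sides at most $5m/k$.*

The certified slope $a/m$ grows by a factor $2^d$, however large $k$ is. We will therefore use few refinements and make each one large.

## 5 Saddle search in fixed dimension

**Theorem 5.1 (Zeros of gradient fields).** *Under Assumption 2.1, an $\varepsilon$-stationary point can be found:*

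1. *deterministically, with $\widetilde O(N^{d/2})$ value queries;*
2. *deterministically, with $\widetilde O(N^{(d+1)/2})$ gradient queries;*
3. *with zero error, using $\widetilde O(N^{d/2})$ gradient queries in expectation.*

*The number of rounds is $O(\log\log(4N))$, in expectation in part 3.*

**Proof idea.** Corollary 4.3 says that a smaller trap exists, and a model lets us select one. The cost of a model depends on the squared side length divided by the height accuracy. Squaring the refinement factor at every step keeps this ratio nearly constant.

### 5.1 The procedure and its parameters

Let $k_i=2^{2^i}$, and let $T$ be the least integer with $k_T\ge16\sqrt d\,N$. Then $k_T=O(N^2)$ and $2^T=O(\log N)$. Put $h=\varepsilon2^{-dT}/40$ and $(a_0,b_0,m_0)=(2h,h/2,1/4)$. Define

$$a_{i+1}=\frac{a_i}{k_i},\qquad b_{i+1}=\frac{b_i}{2^{d+1}k_i},\qquad m_{i+1}=\frac{m_i}{2^dk_i},\qquad \eta_i=\frac{b_{i+1}}4. \tag{5.1}$$

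**Algorithm 1 (Homological trapping).**

1. Start with $B_0=(-5/4,5/4)^d$.
2. For $i=0,\dots,T-1$:
   - Build an $\eta_i$-model $g_i$ of $f$ on $B_i^{+m_i}$.
   - Form the list of Corollary 4.3 for $(B_i,m_i,k_i)$.
   - Let $B_{i+1}$ be the first listed box that is an $(a_{i+1},\frac32b_{i+1},m_{i+1})$-trap for $g_i$. Report failure if there is none.
3. Return the center of $B_T$.

The selection uses only the known function $g_i$ and costs no queries.

*Proof of Theorem 5.1.* Assume first that every model has the requested accuracy.

**Invariant.** We claim that $B_i$ is an $(a_i,b_i,m_i)$-trap for $f$. Lemma 2.5 gives the case $i=0$. If the claim holds at step $i$, Corollary 4.3 puts an $(a_{i+1},2b_{i+1},m_{i+1})$-trap for $f$ on the list. By Lemma 2.4, that box passes the test for $g_i$. By the same lemma, any box passing the test is an $(a_{i+1},b_{i+1},m_{i+1})$-trap for $f$.

**Output.** Since $\prod_{j<i}k_j=k_i/2$,

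$$a_i=\frac{2a_0}{k_i},\qquad b_i=\frac{2b_0}{2^{(d+1)i}k_i},\qquad m_i=\frac{2m_0}{2^{di}k_i}.$$

The hull of $B_i$ has sides at most $r_i:=8/k_i$. This is clear for $i=0$, and afterwards $5m_i/k_i\le8/k_i^2=r_{i+1}$. The final hull therefore has diameter at most $\varepsilon/2$. By Lemma 2.3, it contains a point with gradient norm at most

$$a_T/m_T=2^{dT}\cdot8h=\varepsilon/5.$$

Smoothness shows that its center is $\varepsilon$-stationary.

**Query count.** The parameter in Lemma 3.1 is

$$\Lambda_i=\frac{r_i^2}{\eta_i}=\frac{256\cdot2^{(d+1)(i+1)}}h=O\big(N\log^{2d+1}N\big). \tag{5.2}$$

There are $T$ models, each built in one round. This proves parts 1 and 2.

**Zero error.** For part 3, use failure probability $1/(3T)$ for each model. Conditional on earlier rounds, the box is fixed and the samples are fresh. A run therefore succeeds with probability at least $2/3$, and it always uses $\widetilde O(N^{d/2})$ queries. As in Li (2026), check the output with one gradient query and restart after a failure. The expected number of runs is at most $3/2$. $\square$

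Every $\eta_i$ is at least an inverse polynomial in $N$. By Lemma 3.1, the guarantees for one run remain valid under sufficiently small inverse-polynomial oracle errors.

### 5.2 Nonconvex–nonconcave min–max problems

Let $C=[-1/2,1/2]^d$ and write $z=(x,y)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$, where $d_1+d_2=d$. Put $J=\operatorname{diag}(I_{d_1},-I_{d_2})$ and $F=J\nabla f$. With $\mathcal N_C$ denoting the outward normal cone, $z\in C$ is an *$\varepsilon$-equilibrium* of $\min_x\max_yf$ if

$$\operatorname{res}(z):=\operatorname{dist}\big(0,F(z)+\mathcal N_C(z)\big)\le\varepsilon.$$

Such a point moves by at most $\varepsilon$ under a unit projected descent–ascent step.

**Theorem 5.2 (Min–max search).** *Let $f:C\to\mathbb R$ have $L$-Lipschitz gradient. For every split $d=d_1+d_2$, an $\varepsilon$-equilibrium can be found:*

1. *deterministically, with $\widetilde O(N^{d/2})$ value and gradient queries;*
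2. *deterministically, with $\widetilde O(N^{(d+1)/2})$ gradient queries;*
3. *with zero error, using $\widetilde O(N^{d/2})$ gradient queries in expectation.*

*The number of rounds is $O(\log N\log\log(4N))$, in expectation in part 3.*

*Proof.* We use the saddle envelope (Attouch and Wets, 1983; Grimmer et al., 2023). For $w=(u,v)\in\Omega$, define

$$\Psi(z,w)=f(x,y)+\|x-u\|^2-\|y-v\|^2,\qquad \varphi(w)=\min_x\max_y\Psi(z,w),$$

where $z$ ranges over $C$.

**The envelope satisfies Assumption 2.1.** Since $L=1$, the function $\Psi(\cdot,w)$ is strongly convex–strongly concave. Its unique saddle $z(w)$ solves

$$0\in G(z)+\mathcal N_C(z),\qquad G(z)=F(z)+2(z-w).$$

The operator $G$ is $1$-strongly monotone and $3$-Lipschitz. It follows that $z(\cdot)$ is $2$-Lipschitz.

Write $z(w)=(x,y)$ and $z(w')=(x',y')$. The saddle inequalities give

$$\Psi((x',y),w')-\Psi((x',y),w)\le\varphi(w')-\varphi(w)\le\Psi((x,y'),w')-\Psi((x,y'),w).$$

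Both bounds equal $\langle2J(w-z(w)),w'-w\rangle+O(\|w'-w\|^2)$. Hence

$$\nabla\varphi(w)=2J(w-z(w)). \tag{5.3}$$

This gradient is $6$-Lipschitz and has norm at least $1$ outside $K$. The homotopy $2J(w-\tau z(w))$, $0\le\tau\le1$, has no zero on $\partial\Omega$. The degree is therefore $\det J=\pm1$.

**Simulating the envelope.** The map $z\mapsto\Pi_C(z-G(z)/9)$ is a contraction with factor $\sqrt{8/9}$. After $O(\log(1/\delta))$ gradient queries, two consecutive iterates $z'$ and $z''$ lie within $\delta$ of $z=z(w)$. By (5.3), this gives $\nabla\varphi(w)$ to within $2\delta$.

The vectors $n=-G(z)$ and $n''=9(z'-z'')-G(z')$ lie in the normal cones at $z$ and $z''$, respectively, and $\|n-n''\|\le21\delta$. Since $F(z)+n=2(w-z)$,

$$\operatorname{res}(z'')\le\|\nabla\varphi(w)\|+22\delta. \tag{5.4}$$

If $z''_i\ne z_i$, the product structure of $C$ gives $n_in''_i\le0$, so $|n_i|\le21\delta$. The linear term in the expansion of $\Psi(z'',w)$ at $z$ is thus $O(\delta^2)$. One value query consequently gives $\varphi(w)$ to within $O(\delta^2)$.

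**Conclusion.** Run Algorithm 1 on $\varphi$ with accuracy $\varepsilon/2$, taking $\delta$ to be a sufficiently small inverse polynomial in $N$. Each round is simulated by $O(\log N)$ rounds for $f$. Equation (5.4) turns the output into an $\varepsilon$-equilibrium. Its residual can be checked with one exact gradient query, so restarts apply as before. $\square$

## 6 The exponent is nearly sharp

The lower bounds below concern randomized algorithms with a fixed query budget and success probability at least $2/3$. Truncation extends them to the expected cost of zero-error algorithms.

**Lemma 6.1 (Hiding).** *Suppose a random input agrees with a fixed reference outside a random closed set $X$. Suppose also that $X$ contains every valid output and that $\mathbb P(x\in X)\le\pi$ for each fixed $x$. An algorithm with $Q$ queries then succeeds with probability at most $(Q+1)\pi$.*

*Proof.* Fix its random seed and run it on the reference for at most $Q$ queries. This determines at most $Q+1$ points, including any output. If they all miss $X$, the run on the random input is identical and fails. $\square$

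Write points as $(t,y)\in\mathbb R\times\mathbb R^{d-1}$. Fix a smooth, radial, nonincreasing function $\psi$ on $\mathbb R^{d-1}$. It equals $1$ on $\|u\|\le1/2$ and $0$ on $\|u\|\ge1$, and its gradient is nonzero wherever $0<\psi<1$.

We first check that the collar promise does not by itself make the problem easy.

**Proposition 6.2 (General fields).** *If $\nabla f$ in Assumption 2.1 is replaced by an arbitrary $L$-Lipschitz field, finding an $\varepsilon$-zero requires $\Omega(N^{d-1})$ queries.*

*Proof.* Let $r\le1/4$ and choose $z$ uniformly in $[-1/2,1/2]^{d-1}$. With $u=(y-z)/r$, set

$$F(t,y)=r\big(1+(t-1)\psi(u),\ \psi(u)u\big).$$

This field is $O(1)$-Lipschitz. Its only zero is $(0,z)$, which is nondegenerate.

If $\psi\le1/6$, the first component is at least $r/2$. If $1/6<\psi<1$, the second has norm at least $r/12$. If $\psi=1$ at a point outside $K$, then $|t|\ge1$ and the first component has magnitude at least $r$. Thus the promise holds with $N\asymp1/r$. Outside the tube $\|y-z\|\le r$, the field equals $(r,0)$. Apply Lemma 6.1 with $\pi=(2r)^{d-1}$. $\square$

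### 6.1 Hiding a zero among parallel valleys

**Theorem 6.3 (Lower bound for gradient fields).** *For fixed $d\ge2$ and sufficiently large $N$, the problem in Assumption 2.1 requires $\Omega(N^{d/2-1/(d+1)})$ queries, even if each query returns both the value and the gradient.*

**Proof idea.** The reference contains many valleys whose floors slope against the background. We interrupt one valley by a sequence of short gates. The first gate creates a minimum. Between later gates, a narrow hidden groove drains the floor backwards, so no further stationary points appear.

*Proof.* Work on $[-2n,2n]^d$ and put $\delta=c_0/n$, for a small constant $c_0$. We construct functions with bounded Hessians and gradients of degree one. The gradient norm will be $\Omega(\delta)$ outside a small subset of $(-n,n)^d$. The rescaling $x\mapsto f(nx)/n^2$ then gives Assumption 2.1 with $N\asymp n^2$.

**The reference.** Fix a smooth function $V$ on $\mathbb R^{d-1}$ with these properties:

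- $V(y)=y_1$ for $\|y\|\ge4$;
- $V$ is convex and radial on $\|y\|\le3$, and vanishes on $\|y\|\le1$;
- its radial derivative is at least $1$ on $2\le\|y\|\le3$.

Let $\chi$ be a smooth cutoff equal to $1$ on $\|y\|\le2$ and $0$ on $\|y\|\ge3$. Let $P$ consist of the points in $[-n/2,n/2]^{d-1}$ of a lattice with sufficiently large constant spacing. Define

$$D_*(t,y)=V(y)-y_1-2\delta t\chi(y),\qquad f_*(t,y)=y_1+\delta t+\sum_{p\in P}D_*(t,y-p).$$

**The hidden modification.** Set

$$\ell=n^{(d-1)/(d+1)},\qquad r=\sqrt{\ell/n},\qquad\text{so that } r^{d-1}=1/\ell. \tag{6.1}$$

Choose $p\in P$, $\tau_0\in[0,\ell]$, and $z$ in the ball $\|z\|\le1/2$, independently and uniformly. The gates are the times $\tau_j=\tau_0+j\ell$ for $j\ge0$. Let $\operatorname{gap}(t)$ be the distance to the nearest gate.

Using the same smooth profiles at every gate, choose functions $\alpha,\kappa$ with values in $[0,1]$ and a function $\xi$ such that:

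- $\alpha=0$ when $\operatorname{gap}\le1$, and $\alpha=1$ when $\operatorname{gap}\ge2$;
- $\kappa=1$ when $\operatorname{gap}\le3$, and $\kappa=0$ when $\operatorname{gap}\ge4$;
- $\xi=0$ when $\operatorname{gap}\ge3$, $\xi'\ge0$ when $\operatorname{gap}\ge1$, and $\xi'\ge M$ when $1\le\operatorname{gap}\le2$.

Here $M$ is a large constant. The function $\xi$ decreases only where $\alpha=0$.

Let $\omega(t)=0$ for $t<\tau_0$. For $t>\tau_0$, let $\omega(t)$ be the time remaining until the next gate. With $b(y)=\sqrt{r^2+\|y-z\|^2}$, put

$$D(t,y)=D_*(t,y)-4\delta\,\omega(t)\,\psi\Big(\frac{y-z}r\Big)+\theta\delta\,\kappa(t)\chi(y)b(y).$$

The constant $\theta>0$ is chosen so that $|\theta\kappa'\chi b|\le1/4$. Obtain $f$ from $f_*$ by replacing the summand at $p$ with

$$\alpha(t)\,D\big(t,\ y-p-\xi(t)e_1\big).$$

The lattice spacing is chosen after $M$, so that the summands have disjoint supports. The jumps of $\omega$ occur where $\alpha$ vanishes identically, so $f$ is smooth. Its Hessian is bounded because $\delta|t|$, $\delta\ell/r^2$ and $\delta/r$ are bounded.

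**Excluding other stationary points.** Outside the supports of the summands, $\partial_{y_1}f=1$. In the modified summand, use the moving coordinates

$$G(t,y)=f(t,p+y+\xi(t)e_1)=p_1+y_1+\xi(t)+\delta t+\alpha(t)D(t,y),\qquad\|y\|\le4.$$

The norms of $\nabla G$ and $\nabla f$ are comparable. If $\operatorname{gap}\le1$, then $\partial_{y_1}G=1$. If $1\le\operatorname{gap}\le2$, then $\partial_tG\ge1$ for large $M$, because $D$ and $\partial_tD$ are bounded independently of $M$.

Now let $\operatorname{gap}\ge2$ and $t>\tau_0$. Then $\alpha=1$, $\xi'\ge0$, $\omega\ge2$, and

$$\partial_tG=\xi'+\delta\,(1-2\chi+4\psi+\theta\kappa'\chi b). \tag{6.2}$$

There are four cases.

1. If $\|y\|\ge3$, then $\partial_tG\ge\delta$.
2. If $2\le\|y\|\le3$, the radial derivative of $G$ is at least $1-O(c_0)\ge1/2$.
3. If $\|y\|\le2$ and $\psi\ge3/8$, then $\partial_tG\ge\delta/4$.
4. If $\|y\|\le2$ and $\psi<3/8$, then $\|y-z\|\ge r/2$. Differentiate in the direction of $y-z$. The contributions of $V$, of the groove term, and of $b$ are all nonnegative. For $V$ this holds because it is convex and minimized at $z$. We distinguish three subcases:
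   - If $\kappa=1$, the term containing $b$ contributes at least $\theta\delta/\sqrt5$.
   - If $\psi\ge1/8$, the groove term contributes $\Omega(\delta\omega/r)=\Omega(\delta)$.
   - Otherwise $\xi'=0$ and $\psi<1/8$, and (6.2) gives $\partial_tG\le-\delta/4$.

For $t\le\tau_0-2$, equation (6.2) holds without the term $4\psi$. Cases 1 and 2 are unchanged. If $\|y\|\le2$ and $t\le\tau_0-3$, then $\partial_tG\le-3\delta/4$. The same calculation covers every unmodified summand.

Thus $\|\nabla f\|=\Omega(\delta)$ except on the image of the cylinder

$$Z=[\tau_0-3,\tau_0-2]\times\{\|y\|\le2\}.$$

For large $n$, this image lies in $(-n,n)^d$. The estimates above show that $\nabla G$ points outward on both ends and on the side of $Z$, so it has degree one. The change of coordinates is a translated shear and preserves this degree. Assumption 2.1 follows after rescaling.

**Hitting probability.** The functions $f$ and $f_*$ agree outside two closed sets. The first consists of the points with $\operatorname{gap}(t)\le4$ and $y$ within a constant distance of $p$; it contains every valid output. The second is the groove $\|y-p-z\|\le r$. By (6.1), a fixed point lies in their union with probability

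$$O\Big(\frac1{|P|}\Big(\frac1\ell+r^{d-1}\Big)\Big)=O\big(n^{-d+2/(d+1)}\big).$$

Lemma 6.1 and $N\asymp n^2$ complete the proof. $\square$

### 6.2 Min–max with few rounds

**Theorem 6.4.** *Fix $d\ge2$ and any split $d=d_1+d_2$. If $N/R^3$ is sufficiently large, finding an $\varepsilon$-equilibrium in $R\ge1$ rounds requires $\Omega((N/R^3)^{(d-1)/2})$ value-and-gradient queries.*

*Proof.* Work on $[-2,6]\times[-4,4]^{d-1}$; rescaling to $C$ changes only constants. Exchanging the players if necessary, let $t$ be a minimizing coordinate. Let $\sigma_i=1$ if $y_i$ is minimizing and $\sigma_i=-1$ otherwise.

**A saddle inside a tube.** For small $r$, put

$$q(v)=\frac{v^2}{1+v^2}+r\sqrt{1+v^2},\qquad S(u)=\sum_i\sigma_iq(u_i).$$

Let $\beta$ be a smooth cutoff equal to $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For $\|y\|_\infty\le5$, define

$$g(t,y)=r^2\big(As^2+\beta(s)S(u)\big),\qquad u=y/r,\quad s=t-4\psi(u).$$

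On this range, $S$ and its first two derivatives are bounded independently of $r$. Thus $g$ has bounded Hessian. With $E=2As+\beta'(s)S(u)$,

$$\partial_tg=r^2E,\qquad\nabla_yg=r\big(\beta(s)\nabla S(u)-4E\nabla\psi(u)\big).$$

Choose the constant $A$ so that, whenever $|s|\ge1$, $E$ has the sign of $s$ and $|E|\ge1$.

Suppose $\|\nabla g\|\le cr^2$ for a small constant $c$. Then $|E|\le c$, so $|s|<1$ and $\beta(s)=1$. If $\|u\|\ge1$, we would have $\|\nabla_yg\|\ge r^2/\sqrt{d+1}$. If $1/2\le\|u\|\le1$, then $\|\nabla S\|\ge1/4$ and we would have $\|\nabla_yg\|\ge r/8$. Hence $\|y\|<r/2$ and $|t-4|<1$.

**Bending the tube.** Let $z_0=0$, and choose $z_1,\dots,z_{R+1}$ independently and uniformly in $[-1/2,1/2]^{d-1}$. Put $t_j=2+j/(R+1)$. On $[t_j,t_{j+1}]$, let $\gamma$ move along the segment from $z_j$ to $z_{j+1}$, using a fixed smooth profile that is constant near both ends. Keep $\gamma$ constant outside $[2,3]$, and define

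$$f(t,y)=g(t,y-\gamma(t)).$$

The Hessian of $f$ is $O(R^2)$, and $\|\nabla g\|=O(R)\|\nabla f\|$ at corresponding points. For $t\ge2$, the function equals $Ar^2t^2$ outside the tube $\|y-\gamma(t)\|\le r$.

On every face of the cube, the outward component of $J\nabla f$ is nonnegative. On the $t$-faces this follows from the sign of $E$, and on the others from the sign of $q'$. Hence $\operatorname{res}=\|\nabla f\|$ everywhere. Take $\varepsilon$ to be a small multiple of $r^2/R$, so that $N\asymp R^3/r^2$. Every valid output then has $t>3$ and $\|y-z_{R+1}\|<r$.

**One waypoint per round.** Fix the algorithm's seed. In round $j$, answer queries with $t\le t_j$ from $f$, and all others from $Ar^2t^2$. In this simulated run, the queries of round $j$ depend only on $z_1,\dots,z_{j-1}$.

For $t>t_j$, the point $\gamma(t)$ gives weight at least $1/2$ to some $z_k$ with $k\ge j$. A query of round $j$ at such a time therefore meets the tube with probability at most $(4r)^{d-1}$. The simulated output is independent of $z_{R+1}$, so it is valid with probability at most $(2r)^{d-1}$.

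If none of these events occurs, the true run coincides with the simulated one and fails. With $Q$ queries, the success probability is thus at most $(Q+1)(4r)^{d-1}$. $\square$

## 7 What the exponents show

Table 1 collects the bounds for randomized algorithms with gradient access.

**Table 1: Exponents of $N$ in fixed dimension $d\ge2$.**

| Problem | Lower bound | Upper bound |
|---|---|---|
| Brouwer fixed points (known) | $d-1$ | $d-1$ |
| Gradient fields under Assumption 2.1 | $d/2-1/(d+1)$ | $d/2$ |
| Min–max, polylogarithmically many rounds | $(d-1)/2$ | $d/2$ |
| Min–max, unrestricted rounds | not addressed here | $d/2$ |

**Reductions must lose dimension or accuracy.** Consider a black-box reduction from $k$-dimensional Brouwer at accuracy $\varepsilon$ to $O(1)$-smooth min–max on the $d$-dimensional cube at accuracy $\varepsilon^a$. Suppose each value or gradient costs $\varepsilon^{-o(1)}$ queries to the original map. Theorem 5.2 and the lower bound of Chen and Deng (2008) force $ad\ge2(k-1)$. This is compatible with PPAD-hardness, and it quantifies a loss that every such reduction must incur.

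**Saddles cost more than cuts.** A minimization trap can be refined by reading heights on a cross-section, at cost $O(N^{(d-1)/2})$. The exponent in Theorem 6.3 is strictly larger for every $d\ge2$. No algorithm for the degree problem can match that cost.

Two questions remain.

1. **Which end of (1.3) is correct?** The lower bound balances the cost of finding a gate against the cost of finding a groove. A matching algorithm might combine accurate cross-sections with a coarse model of the thin slab between them.
2. **How much does unrestricted adaptivity help min–max?** For minimization it keeps the exponent below two. Whether it lowers the coefficient $1/2$ of $d$ when both players have many variables is not settled here.

**Conclusion.** Gradient-flow trapping extends from minima to critical points of any index once the trapped object is a homology class. Heights on a grid of spacing about $\sqrt{\varepsilon/L}$ are enough to start localizing that class, and randomized integration supplies those heights from gradients at logarithmic extra cost.

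## References

- H. Attouch and R. J.-B. Wets. A convergence theory for saddle functions. *Transactions of the AMS*, 280, 1983.
- M. Bernasconi and M. Castiglioni. The complexity of min-max optimization with product constraints. arXiv:2602.04665, 2026.
- M. Bernasconi, M. Castiglioni, A. Celli, and A. Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806, 2026.
- S. Brânzei and J. Li. The query complexity of local search and Brouwer in rounds. *COLT*, 2022.
- S. Bubeck and D. Mikulincer. How to trap a gradient flow. *COLT*, 2020.
- K.-C. Chang. *Infinite Dimensional Morse Theory and Multiple Solution Problems*. Birkhäuser, 1993.
- X. Chen and X. Deng. Matching algorithmic bounds for finding a Brouwer fixed point. *Journal of the ACM*, 55(3), 2008.
- X. Chen and S.-H. Teng. Paths beyond local search: a tight bound for randomized fixed-point computation. *FOCS*, 2007.
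- D. Cohen-Steiner, H. Edelsbrunner, and J. Harer. Stability of persistence diagrams. *Discrete & Computational Geometry*, 37, 2007.
- C. Daskalakis, S. Skoulakis, and M. Zampetakis. The complexity of constrained min-max optimization. *STOC*, 2021.
- B. Grimmer, H. Lu, P. Worah, and V. Mirrokni. The landscape of the proximal point method for nonconvex–nonconcave minimax optimization. *Mathematical Programming*, 201, 2023.
- M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 5, 1989.
- A. Hollender and M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. *Mathematical Programming*, 2025.
- A. Kalavasis, P. Patsilinakos, S. Skoulakis, and M. Zampetakis. CLS hardness of 2D min-max optimization with product constraints. arXiv:2610.18678, 2026.
- X. Li. Randomization beats gradient descent in the plane. Preprint, 2026.
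- J. Milnor. *Morse Theory*. Princeton University Press, 1963.
- W. Ou, A. Paudice, and X. Wang. Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. arXiv:2612.42959, 2027.
- S. A. Vavasis. Black-box complexity of local minimization. *SIAM Journal on Optimization*, 3(1), 1993.
- H. Zhou, A. Han, A. Takeda, and M. Sugiyama. The adaptive complexity of finding a stationary point. *COLT*, 2025.
- H. Zhou, M. Sugiyama, and T. Suzuki. Finding stationary points under higher-order smoothness: trapping algorithms and first-order lower bounds. arXiv:2610.02791, 2026.
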